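# A CONVERSE TO VISCOSITY APPROXIMATION: LINEAR METHODS WITH ARBITRARY REAL COEFFICIENTS FOR CONVERGENT SEQUENCES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed point methods with prescribed real coefficients. The coefficients may have any sign, the memory may be unbounded, and the steps may be implicit. Suppose that the evaluation points of such a method converge in norm to a solution for all convergent inputs and all regular sequences on $\ell^2$, that is, sequences of nonexpansive mappings that converge uniformly on bounded sets and fix the nonempty fixed point set of their limit. We prove that the method then computes a nearest point projection. Its limit is the solution closest to a point formed from the inputs and the first $N$ evaluations, up to a relative error that tends to zero at a rate depending only on the method. If the method is explicit, its errors are nonsummable on a one-dimensional split feasibility problem for which the CQ algorithm converges linearly.

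**Keywords.** Anchoring; Halpern iteration; Inertial method; Split feasibility problem; Strong convergence; Viscosity approximation.

## 1. Introduction

All Hilbert spaces below are real and separable. We write $Proj_D$ for the nearest point projection onto a nonempty closed convex set $D$, and $F(T)$ for the fixed point set of a mapping $T$.

Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem [6, 7] asks for $x\in C$ with $Ax\in Q$. Its solution set is denoted by $Sol(SFP)$. Given nonexpansive mappings $S_1,S_2,\dots$ of $C$, one may further require
$$x\in\bigcap_{i=1}^\infty F(S_i)\cap Sol(SFP).\tag{1.1}$$

The basic methods for such problems converge only weakly in general. Norm convergence can fail for Mann's iteration [11, 17], the proximal point algorithm [12], alternating projections [15], and Cesàro means of firmly nonexpansive iterates [3].

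The usual remedy is an anchor $u$, introduced implicitly by Browder [5] and explicitly by Halpern [13]:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.$$
Halpern showed that his iteration needs the conditions
$$\text{(C1)}\quad \lim_{n\to\infty}\alpha_n=0,\qquad\qquad\text{(C2)}\quad\sum_n\alpha_n=\infty.$$
Wittmann [22] proved convergence to $Proj_{F(T)}u$ when $(\alpha_n)$ also has bounded variation. Moudafi [18] replaced $u$ by $g(x_n)$ for a contraction $g$, and Suzuki [19] allowed Meir–Keeler contractions. For problem (1.1), Lv and Fong [16] studied
$$x_{n+1}=Proj_C\Big(\alpha_ng(x_n)+\gamma_n\big(x_n-\mu_nA^*(I-Proj_Q)Ax_n\big)+\beta_nW_nx_n\Big),\tag{1.2}$$
where $g$ is a Meir–Keeler contraction and the mappings $W_n$ of [20], built from $S_1,\dots,S_n$, converge uniformly on bounded sets.

These remedies share two features. The limit is a projection onto the solution set, and so solves a variational inequality that the original problem did not mention. Moreover, as Lv and Fong point out, (C2) makes the iteration slow. Are both features forced by strong convergence, or could inertia, over-relaxation, long memory or implicit steps avoid them?

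We answer this question for all methods of the form
$$x_n=\sum_k b_{nk}u_k-\sum_{k\le n}h_{nk}d_k,\qquad d_k=x_k-T_kx_k.\tag{1.3}$$
Here the $u_k$ are inputs, such as starting points, anchors or viscosity terms, and the coefficients are prescribed real numbers with $\sum_kb_{nk}=1$ and $h_{nn}\ge0$. As in (1.2), the mappings $T_k$ may vary, provided that they converge uniformly on bounded sets and fix the solution set $F$. Assume that $(x_n)$ converges in norm to a solution for all such mappings and all convergent inputs. We prove the following.

1. The limit is $\lim_N Proj_F z_N$, where $z_N$ is an explicit combination of the inputs and $d_0,\dots,d_{N-1}$. Relative to the size of the data, this convergence is uniform over all problems (Theorem 3.1). Conversely, each rule $Proj_Fz_N$ is the exact limit of a strongly convergent method (Proposition 3.6).
2. If the method is explicit, then $\sum_n\operatorname{dist}(x_n,F)=\infty$ for every sufficiently under-relaxed mapping whose fixed point set has interior points, when the method is started outside that set (Theorem 3.2). This extends the necessity of (C2) to methods in which no anchor parameter is visible.

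Halpern's necessity theorem and the counterexamples cited above each concern a particular iteration, and they use a single mapping or a fixed pair of sets. Our theorem concerns all coefficient arrays, but it tests them on sequences of mappings. Combettes and Glaudin [9] give sufficient conditions for the convergence of iterations on the affine hull of the orbit, and Chen [8] gives a common construction of anchored methods. We know of no earlier converse for signed coefficients. Adaptive coefficients lie outside our framework, and for them (C2) is known to be unnecessary [14].

With signed coefficients there is no Fejér monotonicity and no comparison principle. We instead regard the slack in the nonexpansiveness inequality as energy that can drive additional coordinates. Describing a method by a coefficient array, and its mappings by quadratic inequalities, comes from performance estimation [10]. The energy viewpoint comes from dissipativity theory [21]. The slow motion along a sphere in Step 5 below is the device of [11, 15].

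## 2. Preliminaries

We use the following known facts. For the first two, see [2].

- $p=Proj_Dz$ if and only if $p\in D$ and $\langle z-p,y-p\rangle\le0$ for all $y\in D$. Both $Proj_D$ and $I-Proj_D$ are nonexpansive.
- If $T$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.

**Lemma 2.1** ([23]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nt_n$, where $\alpha_n\in(0,1)$ satisfies (C1) and (C2), and $\limsup t_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** (Schur; Kojima–Schur; see [4]).

(a) *If $a^n\in\ell^1$ and $\sum_ka^n_k\theta_k$ converges as $n\to\infty$ for every bounded $(\theta_k)$, then $(a^n)$ converges in the norm of $\ell^1$.*

(b) *Suppose that $(b_{nk})$ has row sums $1$ and maps convergent real sequences to convergent sequences. Then the limits $b_k=\lim_nb_{nk}$ exist, $\sum|b_k|<\infty$, and for every convergent sequence $(u_k)$,*
$$\lim_n\sum_kb_{nk}u_k=\sum_kb_ku_k+\Big(1-\sum_kb_k\Big)\lim_ku_k.$$

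**Definition 2.3.** A sequence $(T_n)_{n\ge0}$ of nonexpansive mappings of $H$ is *regular* if it converges uniformly on bounded sets to a mapping $T$ with
$$\emptyset\ne F(T)\subset F(T_n)\quad\text{for all }n.$$
Its *solution set* is $F=F(T)=\bigcap_nF(T_n)$.

**Definition 2.4.** A *linear method* is a pair of real arrays $(b_{nk})$, $(h_{nk})$, indexed by $n,k\ge0$. Each row of $(b_{nk})$ has finite support and sum $1$, while $h_{nk}=0$ for $k>n$ and $h_{nn}\ge0$. The method is *explicit* if all $h_{nn}$ vanish.

Given $(T_n)$ and inputs $(u_k)$, equation (1.3) determines $x_n$ uniquely by the contraction principle. The method is *strongly convergent* if, for every regular sequence and every convergent sequence of inputs, $(x_n)$ converges in norm to a point of $F$.

It is enough to require this on $\ell^2$, since a problem on $H$ extends to $H\oplus\ell^2$ by means of $T_n\oplus0$.

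Any recursion that forms $x_n$ as a prescribed affine combination of inputs, earlier points $x_k$ and earlier values $T_kx_k$ can be written as (1.3). Algorithm (1.2) is an example. If $y_n$ denotes the argument of its projection, then
$$y_n=\alpha_ng(Proj_Cy_{n-1})+(1-\alpha_n)V_ny_{n-1},\qquad V_n=\frac{\gamma_n(I-\mu_nA^*(I-Proj_Q)A)+\beta_nW_n}{1-\alpha_n}\,Proj_C.$$
Under the assumptions of [16], $(V_n)$ is regular and its solution set is the set in (1.1).

Fix a linear method. A *trajectory* in $H$ consists of a convergent sequence of inputs $(u_k)$, an arbitrary sequence of *residuals* $(d_k)$, and the *positions* $x_n$ given by the first formula in (1.3). No mappings are involved. Its *slack* and its *size* at $q\in H$ are
$$\sigma_k(q)=2\langle d_k,x_k-q\rangle-\|d_k\|^2,\qquad \rho(q)=\sup_k\max\{\|u_k-q\|,\|d_k\|\}.$$
The trajectory is *admissible at $q$* if $\sigma_k(q)\ge0$ for all $k$.

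Since $\sigma_k(q)=\|x_k-q\|^2-\|x_k-d_k-q\|^2$, a trajectory generated by a regular sequence is admissible at every solution. Trajectories can be translated and scaled, and slacks add under orthogonal sums. Replacing $d_k$ by $0$ for all $k\ge N$ preserves admissibility and does not increase the size. We call this operation *truncation*.

For each $n$ there is a nonexpansive mapping $R_n$ of $H$ such that
$$R_nx_n=x_n-d_n,\qquad\sup_y\|y-R_ny\|\le\|d_n\|,\qquad R_nq=q\ \text{ whenever }\sigma_n(q)\ge0.\tag{2.1}$$
If $d_n=0$, take $R_n=I$. Otherwise put $e=d_n/\|d_n\|$, $\varphi(t)=\min\{\max\{2t,0\},\|d_n\|\}$ and
$$R_ny=y-\varphi\big(\langle e,y-x_n+\tfrac12d_n\rangle\big)e.$$
This mapping is nonexpansive because $t\mapsto t-\varphi(t)$ is $1$-Lipschitz, and (2.1) follows by substitution.

**Lemma 2.5.** *Let a trajectory be admissible at $0$, with size at most $r>0$, and let $N\ge0$. There is a regular sequence with $F=\{0\}$ and $\sup_{n,y}\|y-T_ny\|\le r$ that, with the same inputs, reproduces $x_n$ and $d_n$ for $n\le N$. It can be taken constant for $n>N$.*

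*Proof.* Take $T_n=R_n$ for $n\le N$, and $T_n=I-Proj_B$ for $n>N$, where $B$ is the closed ball of radius $r$ about $0$. ∎

**Lemma 2.6.** *Let a trajectory in $H\neq\{0\}$ have bounded positions and $d_n\to0$. Let $D$ be a bounded closed convex set containing all weak cluster points of $(x_n)$, and suppose that the trajectory is admissible at every point of $D$. Then it is generated by a regular sequence with solution set $D$.*

*Proof.* By separability, $D=\bigcap_{i\ge1}\{y:\langle a_i,y\rangle\le\beta_i\}$ with $\|a_i\|=1$. Put $y_n=x_n-d_n$ and $\beta_{ni}=\max\{\beta_i,\langle a_i,y_n\rangle\}$. The weak cluster points of $(y_n)$ lie in $D$, so $\beta_{ni}\to\beta_i$ for each $i$. Also $0\le\beta_{ni}-\beta_i\le\|y_n-q\|$ for any $q\in D$.

Let $P_i$ and $P_{ni}$ be the projections onto $\{\langle a_i,\cdot\rangle\le\beta_i\}$ and $\{\langle a_i,\cdot\rangle\le\beta_{ni}\}$. Set
$$T=\sum_i2^{-i}P_i,\qquad T_n=\sum_i2^{-i}P_{ni}R_n.$$
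These mappings are nonexpansive and fix $D$, and $T_nx_n=y_n$. For $q\in D$,
$$\langle y-Ty,y-q\rangle\ge\sum_i2^{-i}(\langle a_i,y\rangle-\beta_i)_+^2,$$
so $F(T)=D$. Finally, dominated convergence gives
$$\sup_y\|T_ny-Ty\|\le\|d_n\|+\sum_i2^{-i}(\beta_{ni}-\beta_i)\to0.\qquad∎$$

## 3. Main results

**Theorem 3.1.** *Let a linear method be strongly convergent. Then the limits $b_k=\lim_nb_{nk}$ and $h_k=\lim_nh_{nk}$ exist, and $\sum|b_k|<\infty$. Moreover, there are a constant $K$ and a sequence $\varepsilon_N\to0$, depending only on the method, with the following properties.*

*Let $(x_n)$ be generated by a regular sequence with solution set $F$ and by convergent inputs $(u_k)$. Let $\bar x=\lim x_n$, and put*
$$v=\sum_kb_ku_k+\Big(1-\sum_kb_k\Big)\lim_ku_k,\qquad z_N=v-\sum_{k<N}h_kd_k.\tag{3.1}$$

(i) *For all $N$ and all $q\in F$,*
$$\|\bar x-Proj_Fz_N\|\le\varepsilon_N\,\rho(q).$$

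(ii) *The sequence $(z_N)$ is bounded, and each of its weak cluster points $z$ satisfies*
$$\langle z-\bar x,y-\bar x\rangle\le0,\qquad\forall y\in F.$$

(iii) *If $F$ contains the closed ball of radius $r>0$ about $q$, then*
$$\sum_{k\ge N}|h_k|\,\|d_k\|\le\varepsilon_N\rho(q)^2/r.$$
*In particular, $(z_N)$ then converges in norm.*

(iv) *If $T_n$ does not depend on $n$, then $\rho(q)\le K\sup_k\|u_k-q\|$ for all $q\in F$.*

*Proof.* Taking $T_n=I$ and using Lemma 2.2(b), we obtain the assertions on $b_k$, together with $\sum_kb_{nk}u_k\to v$. We also note that a generated trajectory has $\|d_k\|\le2\|x_k-\bar x\|\to0$. Hence its size is finite, and $\sigma_k(q)\to0$ for every $q$.

**Step 1.** *There is $L\ge1$ such that every trajectory admissible at $q$ satisfies*
$$\sup_n\|x_n-q\|\le L\rho(q).\tag{3.2}$$

Suppose not. After translating and scaling, we obtain trajectories in spaces $H_j$ that are admissible at $0$, have size at most $2^{-j}$, and satisfy $\|x^j_{n_j}\|\ge j$ for some $n_j$. Apply Lemma 2.5 with $r=2^{-j}$ and $N=n_j$ to get regular sequences $(T^j_n)_n$ with limits $T^j$.

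On $\bigoplus_jH_j$, put $T_n=\bigoplus_jT_n^j$ and $T=\bigoplus_jT^j$. These mappings are nonexpansive and fix $0$, and $F(T)=\{0\}$. Moreover,
$$\sup_y\|T_ny-Ty\|^2\le4\sum_{j:\,n_j\ge n}4^{-j}\to0.$$
Thus $(T_n)$ is regular. The inputs $\bigoplus_ju_k^j$ converge, by dominated convergence. But the generated sequence is unbounded, a contradiction.

The same argument proves (iv). If no $K$ existed, there would be single mappings $T^j$ fixing $0$, with inputs of norm at most $2^{-j}$ and with $\sup_k\|d_k^j\|\ge j$. The single mapping $\bigoplus_jT^j$ would then produce unbounded residuals.

Let $\mathcal E$ be the set of real sequences $\tau$ such that $0\le\tau_k\le\sigma_k(0)$ for all $k$, for some trajectory that is admissible at $0$ and has size at most $1$. By (3.2), such a trajectory has $\sigma_k(0)\le2L$. If a trajectory of finite size is admissible at $q$, then
$$(\sigma_k(q))_k\in\rho(q)^2\,\mathcal E.\tag{3.3}$$

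**Step 2.** *There is a constant $M$ such that*
$$\sum_k|h_{nk}|\tau_k\le M,\qquad\forall n\ge0,\ \tau\in\mathcal E.\tag{3.4}$$

Fix $n$ and $\tau$, and let $\sigma_k\ge\tau_k$ be the slack at $0$ of a trajectory as in the definition of $\mathcal E$. Put
$$s_k=\operatorname{sign}(h_{nk})\tau_k,\qquad w_m=-\sum_kh_{mk}s_k,\qquad \mu=\max_{m\le n}|w_m|,\qquad t=(2\mu+2L)^{-1/2}.$$
Add to the trajectory a real coordinate with inputs $0$ and residuals $ts_k$. Its positions are $tw_k$.

Since $s_k=0$ for $k>n$, the slack at $0$ is unchanged for those $k$. For $k\le n$ it becomes
$$\sigma_k+t^2(2s_kw_k-s_k^2)\ge\sigma_k\big(1-t^2(2\mu+2L)\big)=0.$$
The square of the new size is at most $1+4L^2t^2\le1+2L$. Hence (3.2) gives $t^2\mu^2\le L^2(1+2L)$, that is,
$$\mu^2\le2L^2(1+2L)(\mu+L).$$
This bounds $\mu$ in terms of $L$ alone. Since $|w_n|=\sum_k|h_{nk}|\tau_k$, (3.4) follows.

**Step 3.** *The limits $h_k$ exist, and every generated trajectory satisfies*
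$$\lim_n\sum_k|h_{nk}-h_k|\,\sigma_k(\bar x)=0.\tag{3.5}$$

We may assume that $\bar x=0$ and $\rho(0)\le1$. Write $\sigma_k=\sigma_k(0)$. Let $|\theta_k|\le1$ and $t=(4M+2L)^{-1/2}$. Add a real coordinate with inputs $0$ and residuals $s_k=t\theta_k\sigma_k$. By (3.4), its positions $w_n$ lie in $J=[-tM,tM]$.

For $a\in J$, the slack of the enlarged trajectory at $(0,a)$ is
$$\sigma_k+2s_k(w_k-a)-s_k^2\ge\sigma_k(1-4t^2M-2t^2L)=0.$$
Its residuals tend to $0$, and its weak cluster points lie in $D=\{0\}\times J$. By Lemma 2.6 it is generated by a regular sequence. Therefore $w_n=-t\sum_kh_{nk}\sigma_k\theta_k$ converges. Since $(\theta_k)$ was arbitrary, Lemma 2.2(a) shows that the rows $(h_{nk}\sigma_k)_k$ converge in $\ell^1$.

Now fix $k$, and apply this on $\mathbb R$ with all inputs equal to $1$, with $T_n=I$ for $n<k$ and $T_n=0$ for $n\ge k$. Then $\bar x=0$ and $x_k=d_k=(1+h_{kk})^{-1}$, so $\sigma_k(0)>0$. Hence $h_{nk}$ converges as $n\to\infty$, and (3.5) follows.

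By (3.4) and Fatou's lemma, the nonincreasing numbers
$$\omega_N=\sup_{\tau\in\mathcal E}\sum_{k\ge N}|h_k|\tau_k$$
are at most $M$.

**Step 4.** *If $\tau\in\mathcal E$, $\tau_k\to0$, and $\ell=\lim_n\sum_kh_{nk}\tau_k$ exists, then*
$$\ell\ge\sum_kh_k\tau_k.\tag{3.6}$$

Suppose not, and put $r_N(n)=\sum_{k\ge N}h_{nk}\tau_k$. Then $|r_N(n)|\le M$, and
$$\lim_nr_N(n)=\ell-\sum_{k<N}h_k\tau_k.$$
There is $c>0$ such that this limit is less than $-c$ for all large $N$. We can therefore choose $N_1<N_2<\cdots$ such that
$$j\tau_k\le1\quad(k\ge N_j),\qquad r_{N_j}(n)\le-c\quad(n\ge N_{j+1}).$$

Let $m_k$ be the number of indices $j$ with $N_j\le k$. Consider the trajectory in $\mathbb R$ with all inputs equal to $M+1$ and with residuals $d_k=m_k\tau_k\in[0,1]$. Its positions equal $M+1$ for $n<N_1$. For $n\ge N_1$,
$$x_n=M+1-\sum_{j\le m_n}r_{N_j}(n)\ge1+c(m_n-1).$$
Since $0\le d_n\le1\le x_n$, this trajectory is admissible at $0$. It has finite size and is unbounded, which contradicts (3.2).

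**Step 5.** *We have $\omega_N\to0$.*

Suppose that $\omega_N>c>0$ for all $N$. Then for every $N$ there is $\tau\in\mathcal E$, with finite support in $[N,\infty)$, such that $\sum_k|h_k|\tau_k=c$. Put
$$s_k=-\operatorname{sign}(h_k)\tau_k/c,\qquad w_n=-\sum_kh_{nk}s_k.$$
Then
$$|s_k|=\tau_k/c\le2L/c\ \text{ whenever } s_k\neq0,\qquad|w_n|\le M/c,\qquad w_n=0\ \ (n<N),\qquad w_n\to1.\tag{3.7}$$
Thus the residuals $s_k$ cause a permanent unit displacement, and they can start arbitrarily late. We use them to move the positions along a sphere.

Let $(e_m)$ be the standard basis of $\ell^2$. For each $m\ge1$, divide the quarter circle from $e_m$ to $e_{m+1}$ into $m^2$ equal arcs. List the division points in order, without repetition, as $p_0,p_1,\dots$. Put $\Delta_j=p_j-p_{j-1}$ and $\delta_j=\|\Delta_j\|>0$. Then
$$\|p_j\|=1,\qquad p_j\rightharpoonup0,\qquad\sum_j\delta_j^2<\infty,\qquad\langle\Delta_j,p_{j-1}\rangle=-\delta_j^2/2.$$

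Choose inductively $0=N_1<N_2<\cdots$ and triples $(\tau^j,s^j,w^j)$ as in (3.7), with $\tau^j$ supported in $[N_j,N_{j+1})$, such that
$$\Big\|p_0+\sum_{i<j}w_n^i\Delta_i-p_{j-1}\Big\|\le\delta_j,\qquad\forall n\ge N_j.$$
This is possible because $w^i_n\to1$ for each $i$.

Consider the trajectory in $\ell^2$ with all inputs equal to $p_0$ and with residuals $d_n=s_n^j\Delta_j$ for $N_j\le n<N_{j+1}$. For such $n$, its position is $x_n=p_0+\sum_{i\le j}w_n^i\Delta_i$, so
$$\|x_n-p_{j-1}\|\le(1+M/c)\delta_j.$$
Consequently $x_n\rightharpoonup0$, $\|x_n\|\to1$ and $d_n\to0$. For the same $n$,
$$2\langle d_n,x_n\rangle-\|d_n\|^2\ge-|s_n^j|\,\delta_j^2\Big(3+\frac{2M}c+\frac{2L}c\Big)\ge-\Lambda^2\delta_j^2\tau_n^j,\tag{3.8}$$
where $\Lambda^2=(3+2(M+L)/c)/c$.

It remains to make up this deficit. For each $j$, take a trajectory in a space $H_j$, admissible at $0$ and of size at most $1$, whose slack dominates $\tau^j$. By Lemma 2.5 with $N=N_{j+1}$, we may assume that it is generated by a regular sequence with solution set $\{0\}$. Its positions and residuals then tend to $0$ in norm, and its positions have norm at most $L$.

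Multiply the $j$th trajectory by $\Lambda\delta_j$, and form the orthogonal sum of all of these with the trajectory in $\ell^2$. Since $\sum\delta_j^2<\infty$, dominated convergence shows that the added components have convergent inputs, and that their positions and residuals tend to $0$ in norm. By (3.8), the sum is admissible at $0$. Its residuals tend to $0$, and its positions tend to $0$ weakly but not in norm.

By Lemma 2.6 with $D=\{0\}$, this trajectory is generated by a regular sequence. That contradicts the strong convergence of the method.

**Step 6.** *Conclusion.*

Consider a generated trajectory, and let $y\in F$. From (1.3) and (3.1),
$$z_N-\bar x=\lim_n\sum_{k\ge N}h_{nk}d_k.$$
Since $2\langle d_k,y-\bar x\rangle=\sigma_k(\bar x)-\sigma_k(y)$, we get
$$2\langle z_N-\bar x,y-\bar x\rangle=\lim_n\Big(\sum_{k\ge N}h_{nk}\sigma_k(\bar x)-\sum_{k\ge N}h_{nk}\sigma_k(y)\Big).$$
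By (3.5), the first sum tends to $\sum_{k\ge N}h_k\sigma_k(\bar x)$. Hence the second sum also converges. By (3.3) and (3.6), its limit is at least $\sum_{k\ge N}h_k\sigma_k(y)$. Using (3.3) again, we obtain
$$2\langle z_N-\bar x,y-\bar x\rangle\le\omega_N\big(\rho(\bar x)^2+\rho(y)^2\big),\qquad\forall y\in F.\tag{3.9}$$

Fix $q\in F$. The point $z_N$ is the limit of the positions of the trajectory truncated at $N$. Thus (3.2) gives
$$\|z_N-q\|\le L\rho(q),\qquad\|\bar x-q\|\le L\rho(q).$$
Together with (3.9) and Step 5, this proves (ii).

Next take $y=Proj_Fz_N$. Then $\|y-q\|\le L\rho(q)$, so both $\rho(y)$ and $\rho(\bar x)$ are at most $(1+L)\rho(q)$. The projection inequality and (3.9) yield
$$\|y-\bar x\|^2\le\langle z_N-\bar x,y-\bar x\rangle\le\omega_N(1+L)^2\rho(q)^2.$$

Finally, under the assumption of (iii), admissibility at $q+rd_k/\|d_k\|$ gives $\sigma_k(q)\ge2r\|d_k\|$ whenever $d_k\neq0$. By (3.3),
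$$\sum_{k\ge N}|h_k|\,\|d_k\|\le\frac{\omega_N\rho(q)^2}{2r}.$$
Thus (i) and (iii) hold with $\varepsilon_N=(1+L)\sqrt{\omega_N}+\omega_N$. ∎

The next theorem describes what a strongly convergent method does on a single mapping.

**Theorem 3.2.** *Let a linear method be strongly convergent. Let $S$ be a nonexpansive mapping of $H$ with $F=F(S)\ne\emptyset$, and let $u\in H$. For $\eta\in(0,1]$, run the method with all inputs equal to $u$ and with $T_n=(1-\eta)I+\eta S$. Denote the iterates by $x_n^\eta$ and their limit by $\bar x^\eta$.*

(i) *$\bar x^\eta\to Proj_Fu$ as $\eta\to0$.*

(ii) *If $F$ has nonempty interior and $u\notin F$, then for all sufficiently small $\eta$,*
$$\sum_n(1+h_{nn})\|x_n^\eta-Sx_n^\eta\|=\infty.$$
*If in addition $\sup_nh_{nn}<\infty$, in particular if the method is explicit, then $\sum_n\operatorname{dist}(x_n^\eta,F)=\infty$.*

*Proof.* Fix $q\in F$ and put $\rho_0=K\|u-q\|$. By Theorem 3.1(iv) and (3.2), we have $\rho(q)\le\rho_0$ and $\|d_k\|\le2\eta L\rho_0$ for every $\eta$. Since $v=u$,
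$$\|z_N-u\|\le2\eta L\rho_0\sum_{k<N}|h_k|.\tag{3.10}$$
Theorem 3.1(i) now gives $\limsup_{\eta\to0}\|\bar x^\eta-Proj_Fu\|\le\varepsilon_N\rho_0$ for every $N$. This proves (i).

For (ii), choose $q$ in the interior of $F$. By Theorem 3.1(iii) and (3.10), the point $z^\eta=u-\sum_kh_kd_k$ exists and tends to $u$ as $\eta\to0$. Therefore
$$z^\eta\notin F\quad\text{for all sufficiently small }\eta.\tag{3.11}$$

Now fix $k$, and consider the trajectory in $\mathbb R$ with inputs $1$ whose only nonzero residual is $d_k=(1+h_{kk})^{-1}$. It is admissible at $0$ and has size $1$. Hence (3.2) gives
$$|h_{nk}|\le(1+L)(1+h_{kk}),\qquad\forall n.$$
If the first series in (ii) converged, dominated convergence in (1.3) would give $\bar x^\eta=z^\eta$. This contradicts (3.11). The last assertion follows from $\|x-Sx\|\le2\operatorname{dist}(x,F)$. ∎

We record three consequences.

**Corollary 3.3.** *Let an explicit linear method be strongly convergent. Consider the split feasibility problem with $C=\mathbb R$, $Q=(-\infty,0]$ and $Ax=\sqrt\eta\,x$, and its CQ mapping $T=I-A^*(I-Proj_Q)A$. For all sufficiently small $\eta>0$, the method applied to $T$ with inputs $1$ satisfies*
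$$\sum_n\operatorname{dist}(x_n,Sol(SFP))=\infty,$$
*whereas $T^n1=(1-\eta)^n$.*

*Proof.* Here $T=(1-\eta)I+\eta Proj_{(-\infty,0]}$, so Theorem 3.2(ii) applies. ∎

**Corollary 3.4.** *Suppose that there is a constant $\kappa$ such that*
$$\sup_n|h_{nk}|\le\kappa\liminf_n|h_{nk}|\quad\text{for all large }k.$$
*Then the method is not strongly convergent in the sense of Definition 2.4.*

*Proof.* Suppose that it is, and take an instance for which (3.11) holds. By Theorem 3.1(iii), $\sum|h_k|\,\|d_k\|<\infty$. Dominated convergence then gives $\bar x^\eta=z^\eta\notin F$, which is impossible. ∎

For example, consider the inertial iteration
$$x_n=y_n+\theta_n(y_n-y_{n-1}),\qquad y_{n+1}=x_n-\lambda_nd_n,\qquad y_{-1}=y_0=u_0.$$
It has $h_{nk}=\lambda_k\sum_{m=k}^n\theta_{k+1}\cdots\theta_m$ for $n>k$. So no choice of $\theta_n\ge0$ and real $\lambda_n$ makes it strongly convergent in our sense. The corollary also covers the implicit iteration $x_n=x_{n-1}-\lambda_nd_n$ with $\lambda_n\ge0$, and Halpern's iteration with $\sum\alpha_n<\infty$.

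**Corollary 3.5.** *Let a linear method be strongly convergent, let $(T_n)$ be regular, and let $g:H\to H$ be continuous, for instance a Meir–Keeler contraction. Suppose that $(x_n)$ satisfies (1.3) with $u_{k+1}=g(x_k)$ and converges to $\bar x$. Then $\bar x\in F$ and*
$$\langle\theta g(\bar x)+a-\bar x,\,y-\bar x\rangle\le0,\qquad\forall y\in F,$$
*where $\theta=1-\sum_kb_k$, and $a$ is any weak cluster point of $\sum_kb_ku_k-\sum_{k<N}h_kd_k$ as $N\to\infty$.*

*Proof.* The inputs converge to $g(\bar x)$, so Theorem 3.1(ii) applies. ∎

When all $b_k$ and $h_k$ vanish, this is the variational inequality of [16, 18].

We finally show that every rule $Proj_Fz_N$ occurs. The convergence argument is the known one for averaged Halpern iterations (compare [1]), and we include it for completeness.

**Proposition 3.6.** *Prescribe rows $0,\dots,N-1$ of a linear method, where $N\ge1$. Prescribe also real numbers $c_0,\dots,c_{N-1}$ and an absolutely summable sequence $(b_k)$. These rows can be continued by explicit steps to a strongly convergent method with limit $Proj_Fz$, where $z=v-\sum_{k<N}c_kd_k$ and $v$ is given by (3.1).*

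*Proof.* Take $\alpha_n\in(0,1)$ satisfying (C1) and (C2). For $n\ge N-1$, put
$$a_n=\sum_{k\le n}b_ku_k+\Big(1-\sum_{k\le n}b_k\Big)u_n-\sum_{k<N}c_kd_k,$$
$$y_n=x_n-\tfrac12d_n,\qquad x_{n+1}=\alpha_na_n+(1-\alpha_n)y_n.$$
Then $a_n\to z$. Let $p=Proj_Fz$. Since $\sigma_n(p)\ge0$,
$$\|y_n-p\|^2\le\|x_n-p\|^2-\tfrac14\|d_n\|^2.$$
Hence $(x_n)$ is bounded, and $\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nt_n$, where
$$t_n=2(1-\alpha_n)\langle a_n-p,y_n-p\rangle+\alpha_n\|a_n-p\|^2-\frac{(1-\alpha_n)^2}{4\alpha_n}\|d_n\|^2.$$

Suppose that $t_n\ge c>0$ along a subsequence. Along it, $d_n\to0$, and so $x_n-Tx_n\to0$. The weak cluster points of the corresponding $y_n$ therefore lie in $F$. The projection inequality then gives $\limsup t_n\le0$ along the subsequence, a contradiction. Thus $\limsup t_n\le0$, and Lemma 2.1 completes the proof. ∎

**Remark 3.7.** The nonsummability in Corollary 3.3 is sharp. Suppose that $(\alpha_n)$ satisfies (C1), (C2) and $\alpha_{n+1}/\alpha_n\to1$. With $x_0=a_n=1$, the method of Proposition 3.6 gives
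$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\eta/2)x_n$$
on that problem, and so $x_n/\alpha_n\to2/\eta$.

**Remark 3.8.** Our results have three limitations.

First, the hypothesis concerns all regular sequences, and not only constant ones. Some assumption of this kind is needed for the limits $h_k$ to exist. Indeed, if $x_1=x_0$, one can add $(-1)^n(d_1-d_0)$ to all later steps without changing the behavior on any single mapping. We do not know whether a version of Theorem 3.1(i) holds when convergence is assumed only for single mappings.

Second, all evaluation points are required to converge. A procedure that combines several runs having different limits is not covered.

Third, the norm convergence of $(z_N)$ and the lower bound in Theorem 3.2(ii) are proved only for solution sets with interior points.
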